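# On the Cost of an Unknown Weight Vector in Multi-Criteria Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Legriel, Cotton and Maler designed restart strategies that spend time *near* every weight vector of a multi-criteria problem. We ask how long it takes to find what the exact weight vectors would have found. We consider $d\ge2$ criteria and *regular* search rules, whose log-transition probabilities are Lipschitz in the weights. Softmax and lazy Metropolis search at a fixed temperature are examples.

For fixed $d$ and a fixed positive Lipschitz bound, the optimal worst-case delay is $\Theta(t^{(d+1)/2})$. Within that time one deterministic strategy reproduces, with probability $3/4$, the first $t$ steps of any strategy that fixes the weight and length of each run before starting it. The random-weight Luby strategy is slower by a factor $\Theta(\log t)$. If each run may follow a preplanned schedule with a fixed number $k$ of phases, the optimal delay is $\Theta(t^{k(d+1)/2})$. For preplanned schedules of bounded total variation it is $\exp\Theta(t^{1/3})$.

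**Keywords:** multi-criteria optimization, local search, restart, weighted sum, universal strategy

## 1 Introduction

A designer who faces several conflicting costs often explores the trade-offs by running a *stochastic local search* (SLS) on weighted sums of these costs. Every run requires two decisions, its weight vector and its length, and the best choices depend on a landscape that is not known in advance. With one criterion only the length matters. Luby, Sinclair and Zuckerman [LSZ93] showed that not knowing it turns an optimal expected time $\ell$ into $\Theta(\ell\log\ell)$.

Legriel, Cotton and Maler [LCM11] carried this theory over to several criteria. Since there are infinitely many weight vectors, they accept a run with weight $\mu$ as a substitute for a run with weight $\lambda$ whenever $|\lambda-\mu|<\varepsilon$. The optimal delay is then $\Theta(m_\varepsilon\,t\log t)$, where $m_\varepsilon$ is the size of an $\varepsilon$-net of weights. This is a guarantee about the weights that are *tried*. It leaves open which points are *found*, because two runs with close weights may end in different regions of the decision space.

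We therefore ask whether a fixed strategy can find everything that a strategy tailored to the instance finds, and at what delay. We answer this for $B$-*regular* processes, in which moving the weight by $\varepsilon$ changes each transition probability by a factor at most $e^{B\varepsilon}$. The tailored strategy may choose any weight and length at the start of each run. We construct a deterministic strategy whose delay is of order

$$\delta_B(t)=t\log(2t)+t\,(B^2t)^{(d-1)/2}.$$

This order is optimal in the worst case, uniformly for $0\le B\le1$ and hence also for each fixed $B$. The first term is the price of an unknown run length and the second is the price of an unknown direction. The two prices add, whereas they multiply in the $\varepsilon$-model, because short runs need only coarse nets.

The same function governs expected time. If a tailored strategy collects the whole Pareto front in expected time $\ell$, ours does so in expected time $O(\delta_B(\ell))$. The lower bound holds even for adaptive local algorithms that only have to find one Pareto point.

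Section 2 sets up the model and discusses earlier work. Section 3 shows how to extract a run in one direction from runs in another, and Section 4 builds the strategy. Section 5 proves its optimality and evaluates the strategies of [LCM11]. Section 6 treats weights that change during a run.

## 2 Background

### 2.1 SLS Processes

Let $X$ be a finite decision space with neighborhoods $\mathcal N(s)$ and costs $f:X\to\mathbb R^d$, where $d\ge2$. Let $\Lambda$ be the set of positive weight vectors with sum one, and let $f_\lambda=\sum_i\lambda^if^i$. A *Pareto point* is a point of $X$ whose cost is not dominated.

We write $\alpha=(d-1)/2$ and $\mathbf 1=(1,\dots,1)$, and denote the unit vectors by $e_i$. The norm $|\cdot|$ is Euclidean and $\log$ has base two. For each $\varepsilon\in(0,\infty]$ we fix an $\varepsilon$-net of $\Lambda$ with $m_\varepsilon=O((1+1/\varepsilon)^{d-1})$ elements.

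An SLS process has an initial distribution that does not depend on the weight. For each point $s$ and weight $\lambda$ it has a next-point distribution $D_s^\lambda$ on $\mathcal N(s)\cup\{s\}$.

**Definition 1 (Regularity)** *A process is $B$-regular if $D_s^\lambda(s')\le e^{B|\lambda-\mu|}D_s^\mu(s')$ for all $s,s',\lambda,\mu$.*

Let the *disagreement* $\Delta$ be the largest distance from $f(s')-f(s)$ to the line $\mathbb R\mathbf 1$, over neighbors $s,s'$. Since $\lambda-\mu$ is orthogonal to $\mathbf 1$, the weighted cost of a move differs between $\lambda$ and $\mu$ by at most $z=\Delta|\lambda-\mu|$. Absorbing the temperature into $f$, we have two standard examples.

- *Softmax search* picks $s'\in\mathcal N(s)$ with probability proportional to $e^{-f_\lambda(s')}$. It is $2\Delta$-regular.
- *Lazy Metropolis search* is idle with probability $1/2$. Otherwise it proposes a uniform neighbor $s'$ and accepts it with probability $\min(1,e^{f_\lambda(s)-f_\lambda(s')})$. It is $\Delta$-regular. This is clear for $s'\ne s$. For $s'=s$, if the search moves with probability $q\le1/2$ under $\mu$, then under $\lambda$ it stays with probability at most $1-e^{-z}q\le(1+z)(1-q)$.

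### 2.2 Strategies and Simulation

As in [LCM11], a *strategy* is a possibly random sequence of pairs (length, weight), chosen without reference to the process. Each pair prescribes an independent run. An *informed strategy* knows the process and may randomize. It chooses each pair just before the corresponding run, after seeing all earlier runs.

**Definition 2 (Simulation)** *Let $\delta$ be nondecreasing. A strategy $S$ simulates $S'$ with delay $\delta$ if, for every $t$, their executions can be coupled so that the following holds with probability at least $3/4$: every point visited in the first $t$ steps of $S'$ is visited in the first $\delta(t)$ steps of $S$. We call $S$ $B$-universal with delay $\delta$ if it simulates every informed strategy on every $B$-regular process with this delay.*

**Definition 3 (Goal)** *A goal is a property of the set of visited points that is preserved when points are added. We write $\ell$ for the infimum, over informed strategies, of the expected time to reach it, replaced by $1$ if it is smaller.*

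Typical goals are reaching a given cost, reaching a given value of the $\varepsilon$-indicator or of the hypervolume, and collecting the whole Pareto front.

### 2.3 Related Work

Several alternatives to the Luby strategy attain the same $\ell\log\ell$ bound [AH25]. Orseau et al. [OLLW18] apply Luby restarts to policy-guided search and compete with finitely many policies at a cost proportional to their number. Schönenberger and Beyer [SB25] study restarts with an unknown parameter that has to exceed a threshold. No such monotonicity is available for weights.

Apart from [LCM11], the closest work is that of Blum, Dan and Seddighin [BDS21] on learning cooling schedules. They show that, up to logarithms, temperatures in a run of length $t$ must be resolved to precision $t^{-1/2}$, and that this suffices. They deduce that $\exp\tilde O(\sqrt t)$ schedules represent all monotone ones, and they prove that learning needs $\tilde\Omega(t^{1/3})$ sample instances.

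Substituting $\varepsilon=t^{-1/2}$ in the bound of [LCM11] thus suggests our first exponent as an upper bound, up to logarithms. To our knowledge the simulation theorem without logarithmic loss, the matching lower bounds on search time, and the delays of Section 6 are new.

Our tools are borrowed. Lemma 1 is the composition bound of differential privacy [DRV10, BS16], and Lemma 2 is a form of truncated rejection sampling [BP23]. The exponents have counterparts in universal coding. There a real parameter costs $\frac12\log t$ bits [Ris84], a change point costs $\log t$ bits [Mer93], and large classes are governed by a balance between metric entropy and squared radius [YB99, Mou23]. Our lower bound turns the disjoint decoding regions of that theory into landscapes.

## 3 Simulating One Direction by Another

With Section 6 in view, we allow the weight to depend on the step. A *schedule* is a sequence $v\in\Lambda^c$. We write $P_v$ for the law of the trajectory $(s_0,\dots,s_c)$ whose $i$-th step uses $v_i$, and put $\|v-w\|^2=\sum_i|v_i-w_i|^2$. Constant schedules $\lambda$ and $\mu$ are at distance $\sqrt c\,|\lambda-\mu|$.

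**Lemma 1 (Likelihood Ratio)** *Consider a $B$-regular process and schedules $v,w\in\Lambda^c$ with $B\|v-w\|\le\sigma$. Let $0<\gamma<1$ and $\ln M\ge\sigma^2/2+\sigma\sqrt{2\ln(1/\gamma)}$. Then the set $F=\{x:P_v(x)>MP_w(x)\}$ satisfies $P_v(F)\le\gamma$.*

**Proof** The case $\sigma=0$ is trivial. Under $P_v$ we have $\ln(P_v/P_w)=\sum_iY_i$, where

$$Y_i=\ln\frac{D^{v_i}_{s_{i-1}}(s_i)}{D^{w_i}_{s_{i-1}}(s_i)},\qquad |Y_i|\le b_i:=B|v_i-w_i|.$$

Let $\mathbb E_i$ denote expectation given $s_0,\dots,s_{i-1}$. Hoeffding's lemma gives $\mathbb E_ie^{uY_i}\le\exp(u\,\mathbb E_iY_i+u^2b_i^2/2)$ for every real $u$. The two step distributions have the same support, so $\mathbb E_ie^{-Y_i}=1$. Taking $u=-1$ yields $\mathbb E_iY_i\le b_i^2/2$.

Hence $\mathbb E\exp(u\sum_iY_i)\le\exp((u+u^2)\sigma^2/2)$ for $u\ge0$. Markov's inequality with $u=\sqrt{2\ln(1/\gamma)}/\sigma$ gives the claim. ∎

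**Lemma 2 (Test)** *Under the same hypotheses there is a randomized test which, applied to a sample $y$ from $P_w$, produces an output with probability exactly $1/M$. Given that it does, the output has law $P_v$ and equals $y$ with probability at least $1-\gamma$.*

**Proof** If $y\notin F$, output $y$ with probability $P_v(y)/(MP_w(y))$. This outputs each $x\notin F$ with probability $P_v(x)/M$. Since $M\ge1$, the probability of no output so far is at least $P_v(F)/M$. Using an extra coin, devote exactly $P_v(F)/M$ of it to outputting an independent sample from $P_v(\cdot\mid F)$. ∎

The test serves only to build couplings. Our strategies never perform it.

## 4 A Universal Strategy

### 4.1 Stages

Let $W$ be a class of schedules that is closed under repeating the last weight. In this section the class of interest is that of the constant schedules. An informed strategy *uses* $W$ if it picks a member of $W$ before each run.

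**Definition 4 (Stage)** *A stage of order $h$ for $W$ is specified by the following data for each $a=0,\dots,h$, where $c_a=2^{h-a}$:*

1. *a finite set $E_a\subseteq W\cap\Lambda^{c_a}$ and a number $\sigma_a$ such that every $v\in W\cap\Lambda^{c_a}$ has some $w\in E_a$ with $B\|v-w\|\le\sigma_a$;*
2. *an integer $M_a$ with $\ln M_a\ge\sigma_a^2/2+\sigma_a\sqrt{(4a+10)\ln2}$.*

*For each $a$ the stage makes $2^{a+4}M_a$ runs with every schedule in $E_a$. Its duration is $2^{h+4}\sum_aM_a|E_a|$.*

**Proposition 1 (Stage Simulation)** *Let $0\le m\le h$, and let $S'$ be an informed strategy using $W$ on a $B$-regular process. A stage of order $h$ can be coupled with $S'$ so that, with probability at least $1-4^{-m-1}$, it visits every point visited in the first $2^{h-m}$ steps of $S'$.*

**Proof** Cut $S'$ off at time $2^{h-m}$. Say that a run of length $c$ has *type* $a$ if $c_a/2<c\le c_a$. Only types $a\ge m$ occur, and there are at most $2^{a-m+1}$ runs of type $a$.

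For each $a$ and $w\in E_a$, extend the stage's runs with schedule $w$ to an infinite stream of independent samples from $P_w$. We generate the execution of $S'$ from these streams. When it requests a run of length $c$ and type $a$, we do the following.

1. Extend its schedule to $v\in W\cap\Lambda^{c_a}$ and choose $w\in E_a$ as in Definition 4.
2. Apply Lemma 2, with $M=M_a$ and $\gamma=2^{-2a-5}$, to successive unused samples from the stream of $w$ until an output appears.
3. Give $S'$ the first $c$ steps of that output.

Conditionally on the past, the output has law $P_v$. The generated execution therefore has exactly the law of $S'$. The inclusion of visited points can fail in only two ways.

First, an output may differ from the sample that produced it. This has probability at most

$$\sum_{a\ge m}2^{a-m+1}\,2^{-2a-5}=2^{-2m-3}.$$

Second, we may read a sample that is not a run of the stage. Then for some $a$ the first $2^{a+4}M_a$ tests of type $a$ produced fewer than $2^{a+1}$ outputs. Each test succeeds with probability $1/M_a$ given the past. So this is no more likely than a binomial variable of mean $2^{a+4}$ falling below one eighth of its mean. By Chernoff's bound the probability is at most $e^{-6\cdot2^a}\le2^{-2a-4}$. The sum over $a\ge m$ is again at most $2^{-2m-3}$. ∎

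### 4.2 The Strategy and Its Delay

**Definition 5 (Strategy $\mathcal U_B$)** *For $h=0,1,2,\dots$ and $a=0,\dots,h$, strategy $\mathcal U_B$ makes $2^{a+6}$ runs of length $c_a=2^{h-a}$ with each weight of the $\varepsilon_a$-net, where*

$$\varepsilon_a=\frac1{B\sqrt{(2a+5)\,c_a}}.$$

Round $h$ is a stage of order $h$ for the constant schedules, with $\sigma_a=(2a+5)^{-1/2}$ and $M_a=4$. Indeed $1/10+\sqrt{2\ln2}<\ln4$. For $B=0$ a single weight is used and, within a stage, all run lengths receive equal time, as in the Luby strategy.

**Theorem 1 (Delay of $\mathcal U_B$)** *For every $B\ge0$, with constants depending only on $d$:*

1. *$\mathcal U_B$ is $B$-universal with delay $O(\delta_B(t))$.*
2. *On every $B$-regular process, $\mathcal U_B$ reaches every goal in expected time $O(\delta_B(\ell))$.*
3. *For $B\ge1$, strategy $\mathcal U_1$, which does not know $B$, satisfies both statements with $(B^2t)^{(d+1)/2}$ in place of $\delta_B(t)$.*

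**Proof** The series $\sum_a(2^{-a}(2a+5))^\alpha$ converges, so stage $h$ lasts

$$2^{h+6}\sum_{a=0}^hm_{\varepsilon_a}=O\Big(2^h\sum_{a=0}^h\big(1+(B^22^{h-a}(2a+5))^\alpha\big)\Big)=O(\delta_B(2^h)).$$

We have $2\delta_B(t)\le\delta_B(2t)\le C\delta_B(t)$ for $t\ge1$, with $C=2^{2+\alpha}$. Hence stage $h$ also ends by time $O(\delta_B(2^h))$. Proposition 1 with $h=\lceil\log t\rceil$ and $m=0$ proves (1).

For (2), take an informed strategy with expected time at most $2\ell$, and let $h=\lceil\log(2\ell)\rceil$. By Markov's inequality it misses the goal during its first $2^{h+m}$ steps with probability at most $2^{-m}$. By Proposition 1, stage $h+2m$ on its own misses the goal with probability at most $2^{-m}+4^{-m-1}\le2^{1-m}$. The stages are independent, so the expected time is at most

$$\sum_{m\ge1}O\big(C^{2m}\delta_B(\ell)\big)\prod_{i=1}^{m-1}2^{1-i}=O(\delta_B(\ell)).$$

For (3), round $B$ up to a power of two, $B=2^j$. For each $a\le h$, stage $h+2j$ of $\mathcal U_1$ uses the same net and the same number of runs as stage $h$ of $\mathcal U_B$, and its runs are at least as long. It ends by time $O((B^22^h)^{1+\alpha})$. Both arguments above apply with this substitution. ∎

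**Remark (Ordinary Metropolis)** Statement (1) also holds for Metropolis search without idle steps, when $\Delta\le B$. An ordinary run can be coupled to contain a lazy run of the same length, so $\mathcal U_B$ loses nothing. Conversely, an informed strategy can obtain an ordinary run of length $c$ from lazy runs of length $2c$. It samples which steps were idle from their conditional law given the trajectory, and retries if more than $c$ were. The expected cost is at most $4c$. Thus $t$ ordinary steps cost at most $32t$ lazy ones with probability at least $7/8$, and Proposition 1 with $m=1$ finishes the argument.

## 5 Optimality

A *local algorithm* starts at the initial point and at each step visits a neighbor of any point that it has already visited. It may be adaptive and randomized, and it may know the neighborhood graph. It sees the costs of the visited points and of their neighbors. Any strategy driving softmax or Metropolis search, with any schedules, is a local algorithm.

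### 5.1 Hard Landscapes

The idea is to build a tree that sorts runs according to their weights, and to make each of its exits expensive to inspect.

Let $0<B\le1$, $b=B/2$ and $H=n+2$. Take the complete $d$-ary tree of depth $n$ and attach to each leaf a path of $n$ edges, called its *corridor*. The search starts at the root, which has cost $0$. Given a set $A$ of leaves, define the costs as follows.

- Moving to the $i$-th child in the tree lowers the cost by $H\mathbf 1+be_i$.
- Moving down a corridor edge lowers it by $H\mathbf 1$, except that the last edge below a leaf of $A$ lowers it by $2H\mathbf 1$.

The disagreement is at most $b$, so softmax search on this landscape is a $B$-regular process $\Pi(A)$. If $A\ne\emptyset$, its Pareto points are exactly the corridor ends below $A$. Indeed they dominate all other points because $H>bn$, and their costs have equal coordinate sums.

Call an upward step from a point other than a corridor end a *slip*. Each step is a slip with probability at most $e^{-2H}$. In the tree, a step that is not a slip chooses child $i$ with probability $p_\lambda(i)\propto e^{b\lambda^i}$. For $v\in\Lambda^n$, let $R_v=p_{v_1}\otimes\dots\otimes p_{v_n}$ be the resulting law on leaves. With $\kappa=1/(64d)$ we have

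$$\sum_x\sqrt{R_v(x)R_w(x)}\le\exp(-\kappa B^2\|v-w\|^2).\tag{1}$$

To see this, put $\varphi(\lambda)=\ln\sum_ie^{b\lambda^i}$. Its second derivative in a direction $u\perp\mathbf 1$ is $b^2\,\mathrm{Var}_{p_\lambda}(u)$. This is at least $b^2|u|^2/(2d)$, because $p_\lambda(i)\ge1/(2d)$. Consequently

$$\ln\sum_i\sqrt{p_\lambda(i)p_\mu(i)}=\varphi\Big(\frac{\lambda+\mu}2\Big)-\frac{\varphi(\lambda)+\varphi(\mu)}2\le-\frac{b^2|\lambda-\mu|^2}{16d},$$

and (1) follows by summing over the $n$ levels.

**Definition 6 (Separated Family)** *A finite set $\mathcal C\subseteq\Lambda^n$ is separated if every $w\in\mathcal C$ satisfies*

$$\sum_{v\in\mathcal C\setminus\{w\}}\exp(-\kappa B^2\|v-w\|^2)\le1/8.\tag{2}$$

**Lemma 3 (Packing)** *For a separated family $\mathcal C$ there are disjoint sets of leaves $A_w$, $w\in\mathcal C$, with the following properties.*

1. *A run of $2n$ steps whose schedule begins with $w$ visits a Pareto point of $\Pi(A_w)$ with probability at least $5/6$.*
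2. *For uniform $w\in\mathcal C$, any local algorithm visits a Pareto point of $\Pi(A_w)$ within $T$ steps with probability at most $T/(n|\mathcal C|)$.*

*In particular, a strategy that simulates such a run on $\Pi(A_w)$ for every $w$ has $\delta(2n)\ge n|\mathcal C|/2$.*

**Proof** Let $A_w$ consist of the leaves $x$ with $R_w(x)>R_v(x)$ for all other $v\in\mathcal C$. A leaf outside $A_w$ satisfies $R_w(x)\le\sqrt{R_v(x)R_w(x)}$ for some $v\ne w$. So (1) and (2) give $R_w(A_w)\ge7/8$. A slip within $2n$ steps has probability at most $2ne^{-2H}<1/100$. This proves the first property.

For the second, fix the random choices of the algorithm and run it on $\Pi(\emptyset)$. To see the end of a corridor it must visit the leaf and the next $n-1$ points. It therefore sees at most $T/n$ ends. On $\Pi(A_w)$ it behaves identically until it sees an end below $A_w$. Since the $A_w$ are disjoint, it succeeds for at most $T/n$ values of $w$.

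Finally, a simulating strategy succeeds by time $\delta(2n)$ with probability at least $5/6-1/4>1/2$ for every $w$. ∎

**Theorem 2 (Optimality of $\mathcal U_B$)** *Let $0\le B\le1$. Every $B$-universal strategy has delay $\Omega(\delta_B(t))$. Moreover, for every local algorithm and every large $t$ there is a $B$-regular softmax process on which the goal of visiting one Pareto point has $\ell\le t$, yet takes that algorithm expected time $\Omega(\delta_B(t))$. The constants depend only on $d$.*

**Proof** It suffices to obtain each term of $\delta_B$ separately. The term $t\log(2t)$ is the bound of [LSZ93], which the appendix realizes by a $0$-regular softmax process.

For the other term let $B>0$. Take a cubic lattice of spacing $K/(B\sqrt n)$ in the hyperplane containing $\Lambda$. Let $\mathcal C$ consist of the constant schedules given by its points in $\Lambda$. The sum in (2) is at most

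$$\Big(\sum_{z\in\mathbb Z}e^{-\kappa K^2z^2}\Big)^{d-1}-1,$$

which is below $1/8$ for a large constant $K$. By averaging, some translate of the lattice gives $|\mathcal C|=\Omega((B^2n)^\alpha)$. Lemma 3 now bounds the delay.

Repeating the run in its first property shows that $\ell\le3n$ on each $\Pi(A_w)$. By its second property, any local algorithm has expected time at least $n|\mathcal C|/4$ on one of these processes. ∎

A $1$-regular process is $B$-regular for all $B\ge1$. Theorems 1 and 2 thus give the optimal delay $\Theta(t^{(d+1)/2})$ for every fixed $B>0$.

**Remark (Metropolis)** The bound $\Omega(t(B^2t)^\alpha)$ also holds for Metropolis search, lazy or not. Subdivide the tree edge from $s$ to its $i$-th child by a gate of cost $f(s)+be_i$, and give the child the cost $f(s)+be_i-H\mathbf 1$. Take $H$ large enough that moves raising the cost by $H$ or more are negligible. A proposed move from $s$ to gate $i$ is accepted with probability $e^{-b\lambda^i}\ge1/2$, and both moves out of a gate are always accepted. The walk therefore descends one level in $O(1)$ expected steps, reaching child $i$ with probability proportional to $e^{-b\lambda^i}$. For constant schedules, (1) and Lemma 3 hold as before, with $-b$ for $b$ and runs of length $O(n)$.

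### 5.2 A Linear Problem

For strategies, the exponent already appears on a problem with linear costs. Let $X=\{0,\dots,d\}^n$ describe assignments of $n$ items to $d$ agents, with $0$ meaning unassigned. Let $-f^i$ be the number of items held by agent $i$.

*Heat-bath search* starts with all items unassigned. At each step it picks a uniform item and redraws its value from $q_\lambda(i)\propto e^{\lambda^i}$, where $\lambda^0=0$. This process is $2$-regular.

**Proposition 2 (Linear Costs)** *A strategy that simulates every single constant-weight run on these processes has $\delta(\lceil2n\ln n\rceil)=\Omega(n^{(d+1)/2}/\log^\alpha n)$.*

**Proof** Put $\eta=\sqrt{d\ln n/n}$. For $\lambda\in\Lambda$, consider the goal of visiting a point with $-f^i\ge n(q_\lambda(i)-\eta)$ for all $i\ge1$. Given the set of items redrawn so far in a run with weight $\mu$, their values are independent with law $q_\mu$. After $2n\ln n$ steps all items have been redrawn with probability at least $1-1/n$. By Hoeffding's inequality, a run of this length with weight $\lambda$ reaches the goal with probability $1-o(1)$.

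Now run a strategy for $T\le n^d$ steps; a larger delay needs no argument. By Hoeffding's inequality and a union bound, except with probability $dTn^{-2d}=o(1)$, every point visited under a weight $\mu$ has $-f^i\le n(q_\mu(i)+\eta)$ for all $i\ge1$.

A successful run must then have $q_\mu(i)\ge q_\lambda(i)-2\eta$ for $i\ge1$, and hence $q_\mu(0)\le q_\lambda(0)+2d\eta$. All values of $q_\lambda$ and $q_\mu$ are bounded away from zero, so

$$\mu^i=\ln\big(q_\mu(i)/q_\mu(0)\big)\ge\lambda^i-O(\eta).$$

Both vectors sum to one, so $|\mu-\lambda|=O(\eta)$. A successful run must also last $\Omega(n)$ steps. For uniform $\lambda$ the success probability is therefore $O(T\eta^{d-1}/n)+o(1)$, whereas simulation requires $3/4-o(1)$. ∎

### 5.3 The Strategies of Legriel, Cotton and Maler

Two strategies are proposed in [LCM11]. Strategy $\mathcal L_D$ interleaves Luby sequences over a finite set $D$ of weights. Strategy $\mathcal L^r$ follows the Luby sequence and draws an independent uniform weight for each run. We need one fact about that sequence. For each $J$ it has a prefix consisting of $2^{J-j}$ runs of length $2^j$ for $j=0,\dots,J$, and this prefix lasts $(J+1)2^J$ steps.

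**Proposition 3 (Delays of $\mathcal L^r$ and $\mathcal L_D$)** *Fix $B>0$. The least delay with which $\mathcal L^r$ is $B$-universal is $\Theta(t^{(d+1)/2}\log t)$. For each fixed finite $D$, strategy $\mathcal L_D$ needs delay $e^{\Omega(t)}$.*

**Proof** For the upper bound let $h=\lceil\log t\rceil$, and take $c_a,\varepsilon_a$ from Definition 5. The set $\Lambda$ is convex with diameter $\sqrt2$. So the $\varepsilon_a$-ball around any weight contains a fraction at least $u_a=\min(1,\varepsilon_a/\sqrt2)^{d-1}$ of it.

Repeat the proof of Proposition 1 with $m=0$ and one stream per type, formed by the runs of $\mathcal L^r$ of length $c_a$. To serve a request with weight $\lambda$, skip runs whose weight is farther than $\varepsilon_a$ from $\lambda$, and test the others with $M=4$. Each run read yields an output with conditional probability at least $u_a/4$. The same estimates therefore hold once $2^{a+6}/u_a$ runs of length $c_a$ are available. Prefix $J$ provides them if $2^J\ge2^{h+6}\max_a(1/u_a)$, and the right-hand side is $O(t^{1+\alpha})$.

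For the lower bounds we may assume $B\le1$. Take the family $\mathcal C$ from Theorem 2, which has size $\Theta(n^\alpha)$, and the largest $J$ with $2^J\le n|\mathcal C|/4$. Prefix $J$ contains at most $2^J/n\le|\mathcal C|/4$ runs of length at least $2n$, and it contains a slip with probability $o(1)$. A run with weight $\mu$ succeeds on $\Pi(A_w)$ without a slip with probability at most $R_\mu(A_w)$, whose average over $w$ is at most $1/|\mathcal C|$. For some $w$ the prefix thus succeeds with probability at most $1/4+o(1)$. Hence $\delta(2n)>(J+1)2^J=\Omega(n^{1+\alpha}\log n)$.

For $\mathcal L_D$, fix $\lambda\notin D$ and let $A$ be the set of leaves at which $R_\lambda$ exceeds $R_\mu$ for all $\mu\in D$. By (1), $R_\lambda(A)=1-o(1)$ and $R_\mu(A)\le e^{-\Omega(n)}$ for $\mu\in D$. On $\Pi(A)$, weight $\lambda$ succeeds in $2n$ steps with probability $1-o(1)$. In $T$ steps $\mathcal L_D$ succeeds with probability at most $T(e^{-\Omega(n)}+e^{-2H})$. ∎

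The experiments of [LCM11] also favor $\mathcal L^r$ over $\mathcal L_D$. They use, however, a *noisy greedy* rule, which moves to a uniform neighbor with probability $p$ and to a best neighbor otherwise. This rule is not regular, and Theorem 1 does not extend to it.

**Proposition 4 (Greedy Search)** *Fix $0<p<1$. A strategy that simulates every single constant-weight run of noisy greedy search on every path needs delay $e^{\Omega(t)}$.*

**Proof** Take the path $0,\dots,2n$, started at $0$, and a number $\theta\in(1/4,3/4)$. Let the move from $i$ to $i+1$ change $f_\lambda$ by $\theta-\lambda^1-2^{-n}$ if $i<n$, and by $\lambda^1-\theta-2^{-n}$ otherwise. Both expressions are weighted sums because $\sum_i\lambda^i=1$.

If $\lambda^1=\theta$, every edge is downhill and the walk reaches $2n$ in expected time $O(n)$. If $|\lambda^1-\theta|>2^{-n}$, one half of the path is uphill. By the gambler's ruin formula, each attempt to cross that half succeeds with probability at most $(p/(2-p))^{n-1}$.

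In $T$ steps a strategy uses at most $T$ weights, chosen independently of $\theta$. For uniform $\theta$ it therefore reaches $2n$ with probability at most $4T2^{-n}+T(p/(2-p))^{n-1}$. ∎

## 6 Changing Direction Without Restarting

In [LCM11] the direction changes only at a restart. We now determine the cost of universality when a run may follow a schedule fixed at its start. A schedule has *$k$ phases* if its weight changes at most $k-1$ times. It has *drift $V$* if $\sum_i|v_{i+1}-v_i|\le V$. The *optimal delay* of a class $W$ refers to one strategy, using $W$, that simulates all informed strategies using $W$ on all $B$-regular processes.

**Theorem 3 (Varying Weights)** *Fix $d\ge2$, $B>0$, $k\ge1$ and $V>0$. The optimal delay is $\Theta(t^{k(d+1)/2})$ for schedules with $k$ phases, and $\exp\Theta(t^{1/3})$ for schedules with drift $V$. The lower bounds hold even if the simulating strategy may use arbitrary schedules.*

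**Proof** For the upper bounds we concatenate stages of orders $0,1,2,\dots$ and apply Proposition 1. For the lower bounds we assume $B\le1$ and apply Lemma 3, extending each schedule by its last weight. Throughout, $K$ is a large constant integer.

*Phases, upper bound.* Keep $\varepsilon_a$, $\sigma_a$ and $M_a=4$ from $\mathcal U_B$. Let $E_a$ consist of all $k$-phase schedules of length $c_a$ with weights in the $\varepsilon_a$-net. Then

$$|E_a|\le c_a^{k-1}m_{\varepsilon_a}^k=O\big(c_a^{k-1+k\alpha}(2a+5)^{k\alpha}\big),$$

so stage $h$ lasts $O(2^{hk(1+\alpha)})$.

*Phases, lower bound.* Split $n=(2k-1)m$ steps into blocks of length $m$. Fix two $(d-1)$-dimensional balls in $\Lambda$ at distance $\rho>0$, and a cubic lattice of spacing $K/\sqrt m$. Choose lattice points $\lambda_1,\dots,\lambda_k$ alternately from the two balls, and choose $\tau_1,\dots,\tau_{k-1}\in K\mathbb Z\cap[0,m]$. The corresponding schedule uses $\lambda_j$ throughout block $2j-1$, and switches to $\lambda_{j+1}$ after $\tau_j$ steps of block $2j$. Two such schedules satisfy

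$$\|v-v'\|^2\ge m\sum_j|\lambda_j-\lambda_j'|^2+\rho^2\sum_j|\tau_j-\tau'_j|.$$

The sum in (2) is thus at most

$$\Big(\sum_{z\in\mathbb Z}e^{-\kappa B^2K^2z^2}\Big)^{k(d-1)}\Big(\sum_{z\in\mathbb Z}e^{-\kappa B^2\rho^2K|z|}\Big)^{k-1}-1\le\frac18.$$

The family has $\Omega(m^{k\alpha+k-1})$ members, so $\delta(2n)=\Omega(n^{k(1+\alpha)})$.

*Drift, upper bound.* We use the entropy bound for monotone functions [VW96, Theorem 2.7.5]. There is an absolute constant $C$ such that, for every probability measure $Q$ on $\mathbb R$ and $0<\varepsilon\le1$, the monotone functions $\mathbb R\to[0,1]$ can be covered by $e^{C/\varepsilon}$ balls of radius $\varepsilon$ in $L^2(Q)$.

Each coordinate of a schedule with drift $V$ is a difference of two nondecreasing sequences with values in $[0,1+V]$. Take $Q$ uniform on $\{1,\dots,c\}$. Then the schedules of length $c$ and drift $V$ can be covered by $\exp O(1+\sqrt c/r)$ balls of radius $r$ in $\|\cdot\|$. Moving the centers into the class at most doubles the radius.

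In stage $h$ take $r=2^{h/6}$ for every $a$. Then $\ln|E_a|=O(2^{h/3})$ and $\sigma_a=O(2^{h/6})$, so we may choose $\ln M_a=O(2^{h/3})$. The stage lasts $\exp O(2^{h/3})$.

*Drift, lower bound.* Fix a segment $\lambda_0+[0,\rho]u$ in $\Lambda$, with $|u|=1$ and $0<\rho\le V$. Split $n=Km^3$ steps into $m$ equal blocks. To a word $z\in\{0,1\}^m$ associate the schedule whose weight in block $j$ is

$$\lambda_0+\rho\,\frac{j-1+z_j}m\,u.$$

It moves monotonically along the segment, so it has drift $V$. Two words at Hamming distance $g$ give schedules at squared distance $K\rho^2g$. By the Gilbert–Varshamov bound there are at least $e^{m/8}$ words at mutual distances at least $m/4$. For these the sum in (2) is at most $2^m\exp(-\kappa B^2K\rho^2m/4)\le1/8$. Hence $\delta(2Km^3)\ge e^{m/8}/2$. Monotonicity of $\delta$ extends both lower bounds to all large $t$. ∎

## 7 Conclusion

For regular local search, universality over all weight vectors needs no precision parameter. The right precision is dictated by the run length, and the single-criterion bound $\ell\log\ell$ becomes $\ell^{(d+1)/2}$. Drawing weights at random along the Luby sequence loses a further logarithmic factor and no more. Each preplanned change of direction inside a run multiplies the optimal delay by another $t^{(d+1)/2}$.

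These are worst-case results, and we have not tested $\mathcal U_B$ experimentally. We have not shown that the dependence on $B$ in $\delta_B$ is optimal as $B$ tends to infinity. It also remains open whether greedy search, which is exponentially hard to simulate in the worst case, admits a polynomial delay on random or perturbed quadratic assignment instances.

## Appendix

### The Logarithmic Term

We complete the proof of Theorem 2 by expressing the lower bound of [LSZ93] as a landscape. Attach to a root $2^h$ corridors of $2^h+1$ edges each. Every edge lowers the cost by $H\mathbf 1$, where $H$ is large. Choose $j$ uniformly from $\{0,\dots,h\}$, and then choose $2^j$ corridors uniformly. In each chosen corridor mark the point at depth $2^j+1$. Give all marked points a common cost, which is a multiple of $\mathbf 1$ below all other costs. The marked points are the Pareto points, and softmax search from the root is $0$-regular.

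A run of length $2^j+1$ enters a uniform corridor and, for large $H$, descends it without a slip with probability at least $9/10$. Repeating such runs succeeds in expected time at most $3\cdot2^h$. By Markov's inequality it succeeds within $18\cdot2^h$ steps with probability at least $5/6$.

Now fix the random choices of a local algorithm and run it for $T$ steps with no point marked. Suppose it reaches depth $s_i$ in corridor $i$, so that $\sum_is_i\le T$. On the marked landscape it behaves identically until it sees a marked point. This happens with probability at most

$$\frac1{h+1}\sum_i\ \sum_{j:\,2^j\le s_i}2^{j-h}\le\frac{2T}{(h+1)2^h}.$$

For $T=(h+1)2^h/4$, some marked landscape therefore defeats the algorithm with probability at least $1/2$. This gives $\delta(18\cdot2^h)\ge T$ and an expected time of at least $T/2$. ∎
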